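\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib,enumitem}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eagle}{\textsc{EAGLE}}
\DeclareMathOperator{\tr}{tr}

\title{Numerical Stability Forces Depth\\ in Linear Solvers and Transformers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In exact arithmetic, an $n\times n$ linear system can be solved in $O(\log^2 n)$ parallel steps. The standard stable methods instead take about $n$ steps, like QR, or about $\log\kappa$ steps, like Newton's iteration, where $\kappa$ is the condition number. The \eagle\ update found in trained linear transformers also takes about $\log\kappa$ steps. It has long been believed that stability limits parallelism. We prove this and determine the trade-off. In the standard model of rounding with $b$ bits, the least depth of a polynomial-size solver is
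\[ \min\Bigl\{\log\kappa,\ \sqrt{n\log\kappa/b}\Bigr\}, \]
up to terms polylogarithmic in $n$ and $b$. The lower bound is unconditional, and allows division, pivoting, normalization and softmax. In particular, a fixed backward stable circuit has depth $\Omega(\sqrt n)$, whatever its size. We also show that \eagle\ is forward stable. With $O(\log(n\kappa))$ bits, its depth is therefore nearly optimal among all solvers while $\log\kappa\le\sqrt n$. Past that threshold a new algorithm attains the bound.
\end{abstract}

\section{Introduction}
\citet{lutz} trained linear transformers to fill in a masked block of a matrix, and read an explicit iteration, \eagle, off the weights. It needs about $\log\kappa$ layers. They compare it with QR, whose cost does not depend on $\kappa$, and they leave two matters open: its numerical stability on very ill-conditioned data, and what happens with nonlinear architectures.

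These two matters are linked. Once a model can divide, exact arithmetic gives no reason for its depth to grow with $\kappa$, since the circuit of \citet{csanky} inverts every nonsingular matrix in depth $O(\log^2n)$. From that viewpoint the transformer has found a poor algorithm. Csanky's circuit, however, is destroyed by rounding errors.
\begin{center}
\textit{Is the depth of the learned solver a weakness of the architecture, or the price of numerical stability?}
\end{center}
A trade-off between parallelism and stability has been suspected for decades. \citet{demmel} documented it by examples, and \citet{leoncini} supported it by proving that particular stable algorithms are P-complete. To our knowledge, no lower bound beyond the trivial $\Omega(\log n)$ was known for stable linear solvers in general.

\textbf{Rounding Limits What a Layer Can Resolve:} We show that a circuit of depth $L$ and size $S$, working with $b$ bits, can handle condition number $\kappa$ only if $L>n/2-1$ or
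\begin{equation}\label{eq:law}
\log\kappa=O\bigl(L^2b/n+L\log n\log S\bigr).
\end{equation}
This holds even when the rounding errors are random and independent.

\textbf{Two Ways to Make Progress:} Each term of \eqref{eq:law} is attained, up to logarithmic factors. The second corresponds to \eagle, which gains a constant factor of conditioning per iteration. The first corresponds to a new method, which uses determinants of the largest order that the precision can support.

\textbf{Summary of Contributions.}
\begin{itemize}[wide,nosep]
\item \textit{A lower bound for all solvers:} We prove \eqref{eq:law} (Theorem~\ref{thm:lower}). It rules out backward stable circuits of depth $o(\sqrt n)$ and gives layer bounds for nonlinear transformers.
\item \textit{Stability of the learned solver:} Although \eagle\ forms Gram matrices, its error grows like $\kappa2^{-b}$ and not like $\kappa^22^{-b}$ (Theorem~\ref{thm:eagle}).
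\item \textit{A matching algorithm:} The same accuracy is attainable in depth $O(\sqrt n\log n\log(nb))$, however large $\kappa$ is (Theorem~\ref{thm:fast}). Together these results determine the trade-off (Theorem~\ref{thm:main}).
\end{itemize}

\section{Related Work}
\textit{In-context solvers.} The update behind \eagle\ appears as GD$^{++}$ in \citet{oswald}, and its second-order convergence is analysed by \citet{vlad} and \citet{lutz}. \citet{gatmiry} prove depth lower bounds for specific attention architectures. These works assume exact arithmetic. \citet{chakrabarti} study how precision affects the expressivity of transformers on discrete tasks. Our lower bound makes no assumption on the architecture.

\textit{Parallel solvers.} Givens rotations give stable solvers with $O(n)$ parallel steps \citep{sameh}, and lower bounds are known within that class of algorithms \citep{cosnard}. Newton's iteration has depth proportional to $\log\kappa$ \citep{panreif}. For rounding analyses of Newton--Schulz iterations, see \citet{nakatsukasa} and \citet{sobczyk}. Depths polynomial in $\log\kappa$ or $b$ are often called polylogarithmic. Our result shows that such a dependence cannot be removed.

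\textit{Lower bounds from rounding.} \citet{miller} showed that a strong, componentwise form of stability forces cubic work for matrix multiplication. \citet{ddh} studied which polynomials can be evaluated accurately at all. \citet{musco}, building on \citet{greenbaum}, gave a degree lower bound that governs the finite-precision analysis of Krylov methods. \citet{mulmuley} proved polynomial depth bounds for flow problems in a model without bit operations. His bounds hold for exact computation, where linear systems are easy.

\textit{Borrowed ideas.} Our proof simplifies a circuit layer by layer, in the spirit of random restrictions \citep{fss}. It measures progress by the doubling index from the study of nodal sets \citep{donnelly}. Its sum of random matrices on geometric scales resembles the generator of \citet{kane}. Our algorithm combines homotopic Newton iteration \citep{pankunin}, Csanky's use of power sums, the symmetric-polynomial preconditioner that arises in volume sampling \citep{rodomanov}, and repeated shifted conditioning as in \citet{fukaya}.

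\section{Method}\label{sec:method}
Logarithms are to base two, $\|\cdot\|$ is the spectral norm, and $n,\kappa\ge2$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute unless stated otherwise.

\textbf{Block Completion Setup.} A \emph{$\kappa$-prompt} consists of a matrix $A\in\R^{n\times n}$ with singular values in $[1/\kappa,1]$, a row $B$ and a column $C$, with $\|B\|,\|C\|\le1$. The task is to find the entry $D$ that gives $\left[\begin{smallmatrix}A&C\\B&D\end{smallmatrix}\right]$ rank $n$:
\[ D=BA^{-1}C=WC,\qquad W:=BA^{-1}. \]
Larger blocks can be completed entry by entry in parallel. Conversely, a linear solver completes the block, so lower bounds for this task apply to linear systems, inversion and least squares.

\textbf{Rounded circuits.} We use the standard model of rounding error analysis \citep[\S2.2]{higham}. Let $b\ge1$ and $u=2^{-b}$. A circuit of size $S$ is an acyclic graph with at most $S$ nodes, of the following kinds.
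\begin{itemize}[wide,nosep]
\item \textit{Inputs and real constants.} These are exact. Every entry of $A$ has a node, so $S\ge n^2$.
\item \textit{Selections.} Given $(c,x,y)$, the node returns $x$ if $c\ge0$ and $y$ otherwise, without error. Wires may also change sign without error. This covers pivoting, $\max$ and ReLU.
\item \textit{Rounded gates.} Gate $g$ applies $+,-,\times,\div$ or an admissible function $\phi$ to its operands, and multiplies the result by $1+\delta_g$, where $|\delta_g|\le u$. We set $x/0=0$.
\end{itemize}
The function $\phi$ is \emph{admissible} if, for every $x\neq0$ that the gate can receive, its restriction to the interval $|t-x|\le|x|/S$ extends holomorphically to the disc $|z-x|\le|x|/S$, with modulus at most $2|\phi(x)|$. Examples are $\sqrt{|x|}$, and $e^x$ for arguments clipped to $[-S/2,S/2]$. The depth is the length of the longest path.

A transformer with $N$ layers and $n^{O(1)}$ tokens, heads and width is such a circuit, of depth $O(N\log n)$ and size $Nn^{O(1)}$, when its sums are evaluated by balanced trees. It may use linear attention, softmax attention with logits clipped at $n^{O(1)}$, ReLU networks and layer normalization, with arbitrary weights.

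\textbf{The learned update.} We use the rescaled form of \eagle\ described by \citet{lutz}. It starts from $(A_0,B_0,C_0,D_0)=(A,B,C,0)$ and, with $T_\ell=\frac12(3I-A_\ell^\top A_\ell)$, iterates
\begin{equation}\label{eq:eagle}
A_{\ell+1}=A_\ell T_\ell,\quad B_{\ell+1}=B_\ell T_\ell,\quad C_{\ell+1}=C_\ell-A_\ell A_\ell^\top C_\ell,\quad D_{\ell+1}=D_\ell+B_\ell A_\ell^\top C_\ell .
\end{equation}

\section{Accelerated Algorithm}\label{sec:alg}
\eagle\ moves through the spectrum one constant factor at a time. When $\log\kappa$ is large, most scales hold few singular values, and many scales can be crossed at once.

\textbf{Inner routine.} \textsc{Invert} takes a symmetric $G$ with spectrum in $[1/K,3]$. For an integer $\tau\ge1$, set $m=\lceil n/\tau\rceil$ and $r=\lceil\log(4K)/\tau\rceil$, and let $J$ be the power of two in $[r,2r)$. Write $e_j(H)$ for the $j$th elementary symmetric polynomial in the eigenvalues of $H$. The routine maintains $X\approx(G+\lambda I)^{-1}$, starting at $\lambda=4$, and runs $3\tau$ phases.
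\begin{itemize}[wide,nosep]
\item \textit{Propose.} For $j=1,\dots,r$ in parallel, let $R=2^j$ and $\lambda'=\lambda/R$, and compute
\begin{equation}\label{eq:jump}
\begin{gathered}
Q=(\lambda-\lambda')X,\qquad P=I+RQ^J,\qquad H=(I-Q)P,\\
F=\sum_{i=0}^{m-1}(-1)^ie_{m-1-i}(H)\,H^i,\qquad Y=\frac{XPF}{e_m(H)}.
\end{gathered}
\end{equation}
\item \textit{Test.} With $G'=G+\lambda'I$, apply $O(\log(nJ))$ Newton steps $Y\leftarrow Y+Y(I-G'Y)$. Accept $j$ if the computed values satisfy $\|Y\|_F^2\le8nK^2$ and $\|I-G'Y\|_F^2\le1/16$.
\item \textit{Advance.} Select the largest accepted $j$, apply $O(\log b)$ more Newton steps, and set $(\lambda,X)\leftarrow(\lambda',Y)$.
\end{itemize}
It ends with $O(\log b)$ Newton steps for $G$ itself. For $m=n$, the quotient $F/e_m(H)$ is Cramer's rule for $H^{-1}$. Smaller $m$ gives a truncation that needs fewer bits.

\textbf{Outer routine.} Let $s$ be a large constant, and $R_0$ the power of two in $[\kappa^{1/s},2\kappa^{1/s})$. Repeat $s$ times the update
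\begin{equation}\label{eq:outer}
T=\frac18\sum_{i=0}^{\log R_0}2^{-i}\,\textsc{Invert}(A^\top A+4^{-i}I),\qquad (A,B)\leftarrow(AT,BT).
\end{equation}
Like \eqref{eq:eagle}, this conditions $A$ and preserves $W$. Then run \eagle\ on the resulting prompt.

\section{Evaluation under Rounding}\label{sec:eval}
Put $\Gamma=\min\{\log\kappa,\sqrt{n\log\kappa/b}\}$ and $\Lambda=\log n\cdot\log(nb)$. A perturbation of $A$ of size $u$ can move $D$ by about $\kappa^2u$, so the natural range of precision begins near $b=2\log\kappa$. Our main result covers that range. Proofs are in \S\ref{appx}.

\begin{theorem}\label{thm:main}
There is a constant $c_0$ with the following property. Let $b\ge2\log\kappa+c_0\log n$. Let $L_*$ be the least depth of a circuit of size at most $(nb)^{c_0}$ whose output satisfies $|\hat D-D|\le1$ for all $\kappa$-prompts and all rounding errors. Then
\[ \Omega(\Gamma/\Lambda)\le L_*\le O\bigl((1+\Gamma)\Lambda\bigr). \]
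\end{theorem}

\subsection{Arbitrary circuits}
\textbf{The depth lower bound.} It holds under a much weaker accuracy requirement.

\begin{theorem}\label{thm:lower}
Consider a circuit of size $S$ and depth $L$, with $1\le L\le n/2-1$, whose errors $\delta_g$ are independent and uniform on $[-u,u]$. Suppose that on every $\kappa$-prompt with $B^\top=C=(1,0,\dots,0)^\top$, it achieves $|\hat D-D|\le1+|D|/2$ with probability at least $2/3$. Then
\[ \log\kappa\le\frac{12(L+1)^2b}{n}+O(L\log n\log S). \]
The same conclusion holds if the circuit instead approximates $|\det A|$ within a factor of two.
\end{theorem}

\emph{Mechanism.} We find a singular matrix near which every node is almost constant. Suppose this holds for the first $\ell$ layers on a ball. Only cancellation can spoil the next layer, and rounding noise limits cancellation to about $b$ bits. After the ball shrinks by $2^{b/k}$, each new node therefore behaves like a polynomial of degree $k$. Such a polynomial is not small at a random matrix of rank $k$, so moving the centre by one restores near-constancy. With $k\approx n/L$ the final centre is still singular, and the ball has shrunk by only about $L^2b/n$ bits.

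\begin{corollary}\label{cor:stable}
Let $p\ge1$ and let $c_n\ge1$ be arbitrary. Suppose a circuit that does not depend on $u$ has error at most $c_n\kappa^pu$ on all $\kappa$-prompts whenever $c_n\kappa^pu\le1$. Then its depth is at least $\sqrt{n/(12p)}-1$, whatever its size. In particular, a backward stable linear solver has depth at least $\sqrt{n/24}-1$.
\end{corollary}

Here backward stable means that the computed solution satisfies $(A+E)\hat x=C$ with $\|E\|\le c_nu$ whenever $c_n\kappa u\le1/2$. The bound must be uniform in $A$, with no hidden $O(u^2)$ term.

\textbf{Take-away.} Csanky's instability cannot be repaired. For large $\kappa$, every circuit of depth $\operatorname{polylog}n$ needs $n\log\kappa/\operatorname{polylog}n$ bits. For $\kappa\ge n$ and $b=O(\log\kappa)$, the transformers of \S\ref{sec:method} need $\Omega(\min\{\log\kappa/\log^3n,\ \sqrt n/\log n\})$ layers.

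\subsection{Moderate conditioning}
\textbf{The learned solver is stable.}

\begin{theorem}\label{thm:eagle}
Let $b\ge\log\kappa+c\log n$ for a large enough constant $c$. There is $N=O(\log\kappa+\log b)$ such that $N$ rounded iterations of \eqref{eq:eagle} return $\hat D=D_N$ with
\begin{equation}\label{eq:error}
|\hat D-D|=O\bigl(n^2(\kappa+\log b)\,u\bigr)\,\|W\|\,\|C\|,
\end{equation}
for all $A$ with singular values in $[1/\kappa,1]$, all $B,C$, and all rounding errors.
\end{theorem}

\emph{Mechanism.} The quantity $D_\ell+B_\ell A_\ell^{-1}C_\ell$ is invariant in exact arithmetic. Rounding at step $\ell$ moves it in proportion to the current condition number, and these condition numbers decay geometrically.

\textbf{Take-away.} The dependence $\kappa u\|W\|\|C\|$ is that of a backward stable solver, so there is no barrier at $\kappa\approx u^{-1/2}$. When $b\log\kappa\le n$, no nonlinear architecture of polynomial size beats the depth of \eagle\ by more than polylogarithmic factors.

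\subsection{Extreme conditioning}
\textbf{Beyond $\log\kappa$.}

\begin{theorem}\label{thm:fast}
Let $b\ge\log\kappa+c\log n$ for a large enough constant $c$. There is a circuit of size $(nb)^{O(1)}$ and depth $O\bigl((1+\sqrt{n\log\kappa/b})\Lambda\bigr)$ that satisfies \eqref{eq:error} for all $\kappa$-prompts and all rounding errors.
\end{theorem}

\emph{Mechanism.} The circuit is that of \S\ref{sec:alg}. A phase either divides $\lambda$ by $2^r$ or passes $m$ eigenvalues, so $O(\tau)$ phases suffice. It uses about $mr\approx n\log\kappa/\tau^2$ bits, and Newton steps keep errors from carrying over to the next phase.

\textbf{Take-away.} At $b\approx\log\kappa\approx n$, both QR and \eagle\ have depth at least linear in $n$. The optimal depth is $\sqrt n$, up to logarithmic factors.

\section{Conclusions}
Numerical stability imposes a depth cost on linear algebra that exact arithmetic does not, and we have determined it up to logarithmic factors. At the natural precision $b=O(\log(n\kappa))$, the solver that transformers learn is nearly optimal up to $\kappa\approx2^{\sqrt n}$.

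\textit{Limitations.} The lower bound concerns the $(1+\delta)$ model in which stability theorems are usually proved. It does not apply to programs that exploit exact bit-level behaviour to simulate longer words, since these in effect increase $b$. The results are asymptotic: the lower bound is informative only when $\log\kappa$ exceeds a power of $\log n$. We have not optimized the size of the accelerated circuit or tested it numerically.

\appendix
\section{Theoretical Analyses}\label{appx}
\subsection{Analysis of Arbitrary Circuits}
Fix a circuit as in Theorem~\ref{thm:lower}, and treat $B,C$ as constants. Then $n\ge4$ and $S\ge n^2\ge16$. Set
\[ \theta=S^{-4},\qquad\eta=S^{-27}. \]

\textbf{\emph{Useful Definitions.}} For a real matrix $a$, let $\Delta(a,\rho)=\{Z\in\mathbb C^{n\times n}:\max_{ij}|Z_{ij}-a_{ij}|<\rho\}$, and let $M_f(a,\rho)=\sup_{\Delta(a,\rho)}|f|$. Once the errors $\delta$ are fixed, each node is a real function of $A$. We call a node \emph{analytic} on $\Delta(a,\rho)$ if it agrees at the real points with a bounded holomorphic function. That function is unique, and we identify the node with it.

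\begin{definition}
A bounded holomorphic $f$ is \emph{flat} on $\Delta(a,\rho)$ if $|f-f(a)|\le|f(a)|/S$ there. It has \emph{order at most $k$} on $\Delta(a,\rho)$ if $M_f(a,t\rho)\ge t^kM_f(a,\rho)$ for all $0<t\le1$.
\end{definition}

A flat node either vanishes identically or has a constant nonzero sign at the real points. We use three classical inequalities.
\begin{itemize}[wide,nosep]
\item \textit{Hadamard.} $\log M_f(a,\rho)$ is convex in $\log\rho$. This is the three-circles theorem on each complex line through $a$.
\item \textit{Bernstein.} A univariate polynomial $p$ of degree at most $d$ has $|p(\mathrm i)|\le(1+\sqrt2)^d\max_{[-1,1]}|p|$.
\item \textit{Remez} \citep{bg}. Let $q$ be a real polynomial of degree at most $d$, and let $E$ occupy a fraction $\beta>0$ of the volume of a convex body $\mathcal K\subset\R^N$. Then $\sup_{\mathcal K}|q|\le(4N/\beta)^d\sup_E|q|$.
\end{itemize}

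\begin{lemma}\label{lem:order}
Let $f$ be bounded and holomorphic on $\Delta(a,\rho)$.
\begin{enumerate}[label=(\roman*),nosep]
\item If $M_f(a,\rho)\le R^k|f(a)|$ with $R>1$, then $f$ has order at most $k$ on $\Delta(a,\rho')$ for all $\rho'\le\rho/R$.
\item If $f$ is affine, it has order at most $1$ on every polydisc.
\item If $f$ has order at most $1/2$ on $\Delta(a,\rho)$, it is flat on $\Delta(a,\eta\rho)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Assume $f\not\equiv0$ and write $M(\cdot)=M_f(a,\cdot)$.

(i) Since $M(\rho/R)\ge|f(a)|$, the chord of $\log M$ between $\log(\rho/R)$ and $\log\rho$ has slope at most $k$. By convexity, so does every chord to its left.

(ii) Here $M(\rho)=|f(a)|+\gamma\rho$ for some $\gamma\ge0$.

(iii) The Schwarz lemma gives $|f-f(a)|\le2tM(\rho)$ on $\Delta(a,t\rho)$. Taking $t=1/16$ yields $M(\rho)/4\le M(\rho/16)\le|f(a)|+M(\rho)/8$, so $M(\rho)\le8|f(a)|$. Now take $t=\eta\le1/(16S)$.
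\end{proof}

\textbf{\emph{A Low-Rank Move Halves the Order.}} For an integer $1\le k\le n$, a \emph{$k$-move} replaces $\Delta(a,\rho)$ by
\[ \Delta\bigl(a+\tfrac{\eta\rho}{k}UV^\top,\ \eta^5\rho\bigr), \]
where $U,V\in[-1,1]^{n\times k}$ have fresh independent uniform entries. Each entry of the centre moves by at most $\eta\rho$, so the new polydisc lies in the old one.

\begin{lemma}\label{lem:halve}
Let $f$ be real at real points and have order at most $k$ on $\Delta(a,\rho)$. With probability at least $1-\theta$, it has order at most $k/2$ on the polydisc produced by a $k$-move.
\end{lemma}
\begin{proof}
We may assume $f\not\equiv0$, and normalize so that $a=0$, $\rho=1$ and $M_f(0,1)=1$. Write $f=\sum_jf_j$ with $f_j$ homogeneous of degree $j$, and let $\mu_j=M_{f_j}(0,1)$. Cauchy's estimate gives $\mu_j\le1$.

\emph{A large coefficient.} The order condition at $t=1/4$ gives $4^{-k}\le\sum_j4^{-j}\mu_j$. The terms with $j>k$ contribute at most $4^{-k}/3$, and $\sum_j4^{-j}=4/3$. Hence $\mu_j\ge4^{-k}/2$ for some $j\le k$. Since $f_j$ has at most $n^{2k}$ monomials, one of them has a coefficient of modulus at least $(8n^2)^{-k}$. Its variables lie in some set $\mathcal I$ of $k$ rows.

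\emph{A large value at a low-rank point.} Let $p=\sum_{j\le2k}f_j$, which has real coefficients. Apply Cauchy's estimate to $p$ restricted to matrices supported on the rows $\mathcal I$. This gives such a matrix $Z=Z_1+\mathrm iZ_2$, with $Z_1,Z_2$ real and entries of modulus at most $\eta/(2k)$, for which
\[ |p(Z)|\ge(8n^2)^{-k}\bigl(\eta/(2k)\bigr)^k. \]
Apply Bernstein's inequality to $t\mapsto p(Z_1+tZ_2)$, using $(1+\sqrt2)^2\le6$. We obtain a real matrix $Y$, supported on the rows $\mathcal I$, with entries of modulus at most $\eta/k$ and
\[ |p(Y)|\ge\bigl(\eta/(96n^3)\bigr)^k. \]
It has the form $Y=\frac\eta kUV^\top$, where the columns of $U$ are the coordinate vectors indexed by $\mathcal I$ and $V\in[-1,1]^{n\times k}$.

\emph{A large value at a random point.} The polynomial $q(U,V)=p(\frac\eta kUV^\top)$ has degree at most $4k$ in $2nk\le2n^2$ variables. By the Remez inequality, with probability at least $1-\theta$,
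\[ |q(U,V)|\ge\Bigl(\frac{\theta}{8n^2}\Bigr)^{4k}\Bigl(\frac{\eta}{96n^3}\Bigr)^k\ge\Bigl(\frac{\theta^4\eta}{2^{19}n^{11}}\Bigr)^k\ge(2\eta^2)^k. \]
The last step uses $S^{11}=S^5S^6\ge2^{20}n^{12}$. At the new centre $a'=\frac\eta kUV^\top$ we also have $|f-p|\le\sum_{j>2k}\eta^j\le\eta^{2k}$. Therefore $|f(a')|\ge\eta^{2k}$, and
\[ M_f(a',1/2)\le1\le(\eta^{-4})^{k/2}|f(a')|. \]
Since $\eta^5\le\eta^4/2$, Lemma~\ref{lem:order}(i) finishes the proof.
\end{proof}

\textbf{\emph{Rounding Limits Cancellation.}} This is the only step that uses rounding. List the nodes in topological order, with inputs and constants first, and write $y_g$ for the value of node $g$.

\begin{lemma}\label{lem:cancel}
Fix a real input $a$. With probability at least $1-S^2\theta$ over $\delta$, every rounded gate $g$ and every earlier node $h$ satisfy, for both signs,
\[ |y_g(a)|+|y_h(a)|\le\frac5{\theta u}\,|y_g(a)\pm y_h(a)|. \]
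\end{lemma}
\begin{proof}
Write $y_g(a)=(1+\delta_g)w$ and $z=y_g(a)\pm y_h(a)$. The pair $(w,y_h(a))$ is independent of $\delta_g$. Given this pair, the event $|z|<\theta u|w|$ confines $\delta_g$ to an interval of length at most $2\theta u$, so it has probability at most $\theta$. Outside this event, $|y_g(a)|\le2|w|\le2|z|/(\theta u)$ and $|y_h(a)|\le|z|+|y_g(a)|\le3|z|/(\theta u)$. Take a union bound over at most $S^2/2$ pairs and two signs.
\end{proof}

\textbf{\emph{Flattening the Circuit.}}
\begin{lemma}\label{lem:flat}
There are a singular real matrix $a$ with $\|a\|\le1/2$, and a radius $\rho\le1/8$ with
\[ \log(1/\rho)\le4(L+1)^2b/n+O(L\log n\log S), \]
such that, with probability at least $7/8$ over $\delta$, every node is flat on $\Delta(a,\rho)$.
\end{lemma}
\begin{proof}
Let $k$ be the largest power of two with $2k(L+1)\le n$. Then $k\ge1$ and $k>n/(4(L+1))$. Let $K_0=10/(\theta u)$. Start from $\Delta(0,1/(2n))$ and perform rounds $\ell=0,\dots,L$, each with three steps:
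\begin{enumerate}[label=(\alph*),nosep]
\item divide the radius by $K_0^{1/k}$;
\item make a $k$-move, then a $(k/2)$-move, and so on down to a $1$-move;
\item multiply the radius by $\eta$.
\end{enumerate}
The polydiscs are nested. Their radii are deterministic, and their centres are independent of $\delta$. We show by induction that, outside the failure events counted below, all nodes of depth at most $\ell$ are flat after round $\ell$.

Let $\Delta=\Delta(a,\rho)$ be the polydisc at the start of round $\ell$, and suppose all nodes of depth less than $\ell$ are flat on it. Since $a$ is independent of $\delta$, the conclusion of Lemma~\ref{lem:cancel} holds at $a$ except with probability $S^2\theta$. We claim that then every node $f$ of depth at most $\ell$ is analytic on $\Delta$, and
\begin{equation}\label{eq:claim}
f\text{ is affine}\qquad\text{or}\qquad M_f(a,\rho)\le K_0|f(a)|.
\end{equation}
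Inputs and constants are affine. Every other such node has flat operands, and there are three cases.
\begin{itemize}[wide,nosep]
\item \textit{Selection.} Its condition has constant sign on the real points of $\Delta$, so the node equals one of its operands throughout.
\item \textit{Product, quotient or admissible function.} If an operand vanishes identically, $f$ is constant. Otherwise $f$ is analytic and $M_f(a,\rho)\le2|f(a)|$. For the first two operations this follows from $(1+1/S)^2\le\frac{1+1/S}{1-1/S}\le2$, and for the third from admissibility.
\item \textit{Sum or difference.} Trace each operand back through selections, each of which makes one fixed choice on the real points of $\Delta$. This shows that $f$ is a constant multiple of $y_g\pm y_h$, where $g$ and $h$ are flat nodes, each an input, a constant or a rounded gate. If $g=h$, then $f$ is flat. If neither is a rounded gate, then $f$ is affine. Otherwise the later one is a rounded gate. Then Lemma~\ref{lem:cancel} gives $|y_g\pm y_h|\le2(|y_g(a)|+|y_h(a)|)\le K_0|y_g(a)\pm y_h(a)|$ on $\Delta$.
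\end{itemize}
This proves \eqref{eq:claim}.

By Lemma~\ref{lem:order}(i) and (ii), all these nodes have order at most $k$ after step (a). Apply Lemma~\ref{lem:halve} to each node and each move, conditioning on $\delta$ and the earlier moves. Except with probability $S(1+\log k)\theta\le S^2\theta$, they all have order at most $1/2$ after step (b). By Lemma~\ref{lem:order}(iii), they are flat after step (c).

The total failure probability is at most $2(L+1)S^2\theta\le2/S\le1/8$. We can therefore fix the moves so that the failure probability over $\delta$ is at most $1/8$. The final centre has rank at most $(L+1)(2k-1)<n$. It lies in $\Delta(0,1/(2n))$, so its norm is at most $1/2$. The final radius satisfies
\[ \log(1/\rho)=\log(2n)+(L+1)\Bigl(\frac{b+\log(10/\theta)}k+(5\log k+6)\log(1/\eta)\Bigr), \]
which gives the stated bound.
\end{proof}

\textbf{\emph{The Target Is Not Flat.}}
\begin{lemma}\label{lem:pair}
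Let $a$ be singular with $\|a\|\le1/2$, and let $0<\rho\le1/8$. There are real matrices $A',A''\in\Delta(a,\rho)$, with singular values in $[2^{-12}\rho^3,1]$, such that
\[ |(A'^{-1})_{11}|\le4/\rho,\qquad|(A''^{-1})_{11}|\ge60/\rho,\qquad|\det A'|\ge2^{10}|\det A''|. \]
\end{lemma}
\begin{proof}
Take unit left and right null vectors of $a$ with nonnegative first coordinates. Rotate each towards the first coordinate axis, through an angle of at most $\rho/4$, until its first coordinate is at least $\sin(\rho/4)\ge\rho/8$. Applying these two rotations to $a$ gives a matrix $a'$ with $\|a'-a\|\le\rho/4$. It has unit left and right null vectors $w,v$ with $w_1,v_1\ge\rho/8$.

Let $a'=\sum_{i<n}\sigma_ix_iy_i^\top$ be a singular value decomposition of $a'$ as a map from $v^\perp$ to $w^\perp$. For $0<t\le\rho/4$, put
\[ A(t)=\sum_{i<n}\max\{\sigma_i,\rho/4\}\,x_iy_i^\top+t\,wv^\top . \]
Then $\|A(t)-a\|\le\rho/2$, the singular values of $A(t)$ lie in $[t,1]$, and $(A(t)^{-1})_{11}$ is within $4/\rho$ of $v_1w_1/t\ge\rho^2/(64t)$. Take $A'=A(\rho/4)$, for which $\|A'^{-1}\|\le4/\rho$, and $A''=A(2^{-12}\rho^3)$.
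\end{proof}

\textbf{\emph{Finishing the Lower Bound.}}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $a,\rho$ from Lemma~\ref{lem:flat}, and suppose $\kappa\ge2^{12}\rho^{-3}$. Then the matrices of Lemma~\ref{lem:pair} give two $\kappa$-prompts. Since $1/3+1/3+1/8<1$, there is one choice of $\delta$ for which the circuit succeeds on both and its output is flat on $\Delta(a,\rho)$.

Success means $|\hat D(A')|\le1+6/\rho\le7/\rho$ and $|\hat D(A'')|\ge30/\rho-1\ge29/\rho$. But two values of a flat function are within a factor of two of each other, a contradiction. For the determinant, the two outputs would differ by a factor of at least $2^8$, which is again impossible. Hence $\log\kappa<12+3\log(1/\rho)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:stable}]
A circuit of depth zero cannot meet the hypothesis, and if $L>n/2-1$ the bound is immediate. Otherwise apply Theorem~\ref{thm:lower} with $b=p\log\kappa+\log c_n$, so that the error is at most $1$. Divide by $\log\kappa$ and let $\kappa\to\infty$ with the circuit fixed. This gives $1\le12p(L+1)^2/n$. For a backward stable solver, $\hat x_1$ is within $2c_n\kappa^2u$ of $(A^{-1}C)_1$. So the same argument applies with $p=2$.
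\end{proof}

\subsection{Analysis of the Learned Iteration}
From here on we use the standard bounds for rounded matrix arithmetic \citep[Ch.~3]{higham}. With dimensions at most $n$ and $nu\le1/2$, a product $XY$ is computed in depth $O(\log n)$ with error at most $2n^2u\|X\|\|Y\|$. A sum has error at most $\sqrt n\,u\|X+Y\|$.

\begin{proof}[Proof of Theorem~\ref{thm:eagle}]
Let $A_\ell,B_\ell,C_\ell,D_\ell$ be the computed iterates. There is $\nu=\Theta(n^2u)$, with $\nu\ge u$, such that while $\|A_\ell\|\le2$ the four equations in \eqref{eq:eagle} hold with additive errors satisfying
\[ \|E_A\|\le\nu,\quad\|E_B\|\le\nu\|B_\ell\|,\quad\|E_C\|\le\nu\|C_\ell\|,\quad|E_D|\le\nu(|D_\ell|+\|B_\ell\|\|C_\ell\|). \]
For $N=O(\log\kappa+\log b)$ and $c$ large, we have $\nu(\kappa+N)\le1/200$.

\emph{Conditioning.} The exact step maps each singular value $\sigma\le\sqrt3$ to $\varphi(\sigma)=\sigma(3-\sigma^2)/2\in[0,1]$. By induction, $\|A_\ell\|\le1+\nu$. Let $s_\ell=\min\{\sigma_{\min}(A_\ell),1\}$. Since $\varphi$ increases on $[0,1]$ and exceeds $1-\nu$ on $[1,1+\nu]$, we get $s_{\ell+1}\ge\varphi(s_\ell)-2\nu$. Hence
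\[ s_{\ell+1}\ge1.2s_\ell\ \text{ if }1/\kappa\le s_\ell\le3/4,\qquad1-s_{\ell+1}\le\max\{3(1-s_\ell)^2,4\nu\}\ \text{ if }s_\ell\ge3/4. \]
So for a suitable $N=O(\log\kappa+\log b)$, we have $s_{N-1}\ge1-4\nu$ and $\sum_{\ell=1}^N1/s_\ell\le6\kappa+2N$. The norm $\|I-A_\ell A_\ell^\top\|$ is always at most $1$, and is at most $8\nu$ at $\ell=N-1$. Thus $\|C_\ell\|\le2\|C\|$ throughout, and $\|C_N\|\le18\nu\|C\|$.

\emph{The invariant.} Let $W_\ell=B_\ell A_\ell^{-1}$. Then $W_{\ell+1}-W_\ell=(E_B-W_\ell E_A)A_{\ell+1}^{-1}$ has norm at most $3\nu\|W_\ell\|/s_{\ell+1}$, so $\|W_\ell\|\le2\|W\|$ throughout. The quantity $\Psi_\ell=D_\ell+W_\ell C_\ell$ satisfies $\Psi_0=D$ and
\[ \Psi_{\ell+1}-\Psi_\ell=E_D+W_\ell E_C+(W_{\ell+1}-W_\ell)C_{\ell+1}. \]
Put $\omega=\|W\|\|C\|$. While $|\Psi_\ell|\le2\omega$, we have $|D_\ell|\le6\omega$, and this increment is at most $30\nu\omega/s_{\ell+1}$. These bounds sum to at most $180\nu(\kappa+N)\omega\le\omega$, so $|\Psi_\ell|\le2\omega$ persists. Finally,
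\[ |D_N-D|\le|\Psi_N-\Psi_0|+|W_NC_N|\le\bigl(180(\kappa+N)+36\bigr)\nu\omega.\qedhere \]
\end{proof}

\subsection{Analysis of the Accelerated Algorithm}
\textbf{\emph{One Proposal in Exact Arithmetic.}} Call $j$ \emph{good} if $j=1$, or if $G$ has fewer than $m$ eigenvalues in $(\lambda',\lambda)$.

\begin{lemma}\label{lem:jump}
Let $X=(G+\lambda I)^{-1}$ in \eqref{eq:jump}. Then $H$ has spectrum in $[1/(2J),R+1]$. If $j$ is good, then $\|I-G'Y\|\le1-1/(7nJ)$.
\end{lemma}
\begin{proof}
All the matrices are functions of $G$. For an eigenvalue $g$ of $G$, put $x=(g+\lambda')/(g+\lambda)\in[1/R,1]$. The corresponding eigenvalue of $H$ is $h=x(1+R(1-x)^J)\le R+1$. If $x\ge1/(2J)$, then $h\ge x\ge1/(2J)$. Otherwise $(1-x)^J\ge1/2$, and $h\ge Rx/2\ge1/2$.

If $g\ge\lambda$, then $x\ge1/2$ and $h\le1+R2^{-J}\le2$. If $g\le\lambda'$, then $x\le2/R$ and $h\le3$. If $j=1$, then $h\le R+1=3$ for every $g$. So for good $j$, fewer than $m$ of the eigenvalues $h_1,\dots,h_n$ exceed $3$.

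Let $e_l^{(i)}$ be the $l$th elementary symmetric polynomial with $h_i$ omitted. Dividing $\prod_l(1+th_l)$ by $1+th_i$ shows that $F$ has eigenvalues $e_{m-1}^{(i)}$. Hence $G'Y=HF/e_m(H)$ has eigenvalues
\[ \pi_i=\frac{h_ie_{m-1}^{(i)}}{h_ie_{m-1}^{(i)}+e_m^{(i)}}. \]
Each monomial of $e_m^{(i)}$ has a factor that is at most $3$. Deleting it leaves a monomial of $e_{m-1}^{(i)}$, and each of these arises at most $n$ times. So $e_m^{(i)}\le3n\,e_{m-1}^{(i)}$, which gives $1/(1+6nJ)\le\pi_i\le1$.
\end{proof}

\textbf{\emph{The Precision of a Proposal.}} Put $\mu=m(r+\log n)$.

\begin{lemma}\label{lem:round}
There is a constant $c_1$ with the following property. Formula \eqref{eq:jump} can be evaluated in size $(nr)^{O(1)}$ and depth $O(\log n\log(nr))$. If $X$ and $\lambda\le4$ are given with errors at most $\varepsilon$, where $u\le\varepsilon\le(K2^\mu)^{-c_1}$, then the computed $Y$ has error at most $(K2^\mu)^{c_1}\varepsilon$.
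\end{lemma}
\begin{proof}
The exact $Q$ is a contraction. Each of the $\log J$ squarings at most triples the error and adds $O(n^2u)$. So $P$ and $H$ are computed with error at most $\varepsilon'=(nKJR)^{O(1)}\varepsilon\le1$.

Compute $H,\dots,H^m$ by doubling. For $l\le m$, obtain $e_l(H)$ as the coefficient of $t^l$ in
\[ \det(I+tH)\equiv\sum_{d=0}^m\frac1{d!}\Bigl(\sum_{i=1}^m(-1)^{i-1}\frac{\tr(H^i)}i\,t^i\Bigr)^d\pmod{t^{m+1}}, \]
forming the powers of the truncated series by doubling too. Then form $F$. This is a division-free circuit of size $n^{O(1)}$ and depth $O(\log^2n)$.

Expand one of its outputs into signed terms, without cancelling any. Each term is a product of at most $m$ entries of $H$ and $O(m)$ constants, so it acquires $O(m\log^2n)$ factors $1+\delta$. The exact and computed entries of $H$ have modulus at most $R+2$. Replace every entry by $R+2$ and every sign by $+$, and put $\omega=n(R+2)$. The terms of $e_l$ then sum to the coefficient of $t^l$ in $\exp(\sum_i\omega^it^i/i)=1/(1-\omega t)$, which is $\omega^l$. The terms of an entry of $F$ sum to at most $m\omega^m$.

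It follows that $e_m(H)$ and $F$ are computed with error $n^{O(1)}\omega^m\varepsilon'$. By Lemma~\ref{lem:jump}, $e_m(H)\ge(2J)^{-m}$. Both $\omega^m$ and $(2J)^m$ are $2^{O(\mu)}$, and $\|X\|\le K$ and $\|P\|\le R+1$. The division and the two remaining products therefore leave an error of $(K2^\mu)^{O(1)}\varepsilon$.
\end{proof}

\textbf{\emph{Counting Phases.}}
\begin{lemma}\label{lem:invert}
Let $K\ge2$ and $b\ge c_2\log(nK)$, for a large enough constant $c_2$. There is a circuit of size $(nb)^{O(1)}$ and depth $O((1+\sqrt{n\log K/b})\Lambda)$ that inverts every symmetric $G$ with spectrum in $[1/K,3]$ with error $(nK)^{O(1)}u$.
\end{lemma}
\begin{proof}
\emph{Newton steps.} Let $G'$ be symmetric with spectrum in $[1/K,7]$, and known up to an error of $(nK)^{O(1)}u$. If $\|I-G'Y\|=\varrho\le1$, then $\|Y\|\le2K$. An exact Newton step squares the residual matrix, so a rounded step leaves a residual of norm at most $\varrho^2+(nK)^{O(1)}u$. Suppose $\varrho\le1-\alpha$ with $\alpha\ge(nK)^{-O(1)}$. Then $O(\log(n/\alpha))$ steps bring the residual below $1/(8\sqrt n)$, and $O(\log b)$ more give $G'^{-1}$ with error $\varepsilon=(nK)^{O(1)}u$. This final error does not depend on the starting point.

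\emph{Parameters.} Let $\tau=\lceil\sqrt{c_2n\log K/b}\rceil$. If $\log K<\tau\log n$, skip the phases and run Newton's iteration from $Y=I/3$. Its depth is $O((\log(nK)+\log b)\log n)=O(\tau\Lambda)$. Otherwise $r+\log n\le5\log K/\tau$, and
\[ \mu\le5n\log K/\tau^2+5\log K\le10b/c_2. \]
In this case $\tau\le\log K$, so the shifts, which are updated by multiplication, carry errors $O(\tau u)\le\varepsilon$.

\emph{Correctness of a phase.} We maintain $\|X-(G+\lambda I)^{-1}\|\le\varepsilon$. At $\lambda=4$, Newton's iteration from $I/8$ achieves this. For $c_2$ large, Lemma~\ref{lem:round} shows that every proposal is computed with error at most $2^{-b/2}$. By Lemma~\ref{lem:jump}, a good proposal then has residual at most $1-1/(14nJ)$. After its Newton steps it satisfies $\|I-G'Y\|_F\le1/8$ and $\|Y\|_F^2\le4nK^2$, so it is accepted. In particular $j=1$ is accepted.

Conversely, an accepted proposal has $\|Y\|\le4\sqrt nK$. Its residual was therefore computed with error $(nK)^{O(1)}u$, and the true residual has norm at most $1/2$. The final Newton steps restore the invariant. With the selection done by a balanced tree, a phase has depth $O(\Lambda)$.

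\emph{Progress.} Let phase $t$ move the shift from $\lambda_t$ to $\lambda_{t+1}\le\lambda_t/2$. If it selects $j<r$, then $j+1$ was not good, so $G$ has at least $m$ eigenvalues in $(\lambda_{t+1}/2,\lambda_t)$. No point lies in more than two of these intervals. Hence at most $2n/m\le2\tau$ phases select $j<r$, and at least $\tau$ phases select $j=r$. At the end, $\lambda\le4\cdot2^{-r\tau}\le1/K$. Thus $\|I-GX\|\le3/4$, and the closing Newton steps invert $G$.
\end{proof}

\textbf{\emph{Concluding the Argument.}}
\begin{proof}[Proof of Theorem~\ref{thm:fast}]
Use Lemma~\ref{lem:invert} for \textsc{Invert}, with $K=2R_0^2$. If $c\ge2s$, then $\log(nK)\le4\log n+(2/s)\log\kappa\le2b/s$. So for a large constant $s$ the lemma applies, and errors of the form $(nK)^{O(1)}u$ are at most $2^{-b/2}$. Fix $s$, and then take $c$ large in terms of $s$.

Let $A_\ell,B_\ell$ be the computed data after $\ell$ applications of \eqref{eq:outer}. We show by induction that
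\[ \|A_\ell\|\le1,\qquad\sigma_{\min}(A_\ell)\ge\beta_\ell:=50^{-\ell}\min\{1,R_0^\ell/\kappa\}. \]
For a singular value $\sigma$ of $A_\ell$, the exact $T$ has eigenvalue $t(\sigma)=\frac18\sum_i2^{-i}/(\sigma^2+4^{-i})$. Each summand is at most $\min\{2^i,2^{-i}/\sigma^2\}$. A summand with $2^{-i}\le\max\{\sigma,1/R_0\}\le2^{1-i}$ is at least $2^i/5$. Therefore
\[ \frac1{40\max\{\sigma,1/R_0\}}\le t(\sigma)\le\min\Bigl\{\frac1{2\sigma},\frac{R_0}4\Bigr\}. \]
The computed $\hat T$ is within $1/400$ of $T$, and $T\succeq I/40$. So $\hat T=T(I+E)$ with $\|E\|\le1/10$. It follows that $\|\hat T\|\le R_0$, and that $A_\ell\hat T$ has singular values in $[\frac{10}9\beta_{\ell+1},0.55]$.

Rounding the products $A_\ell\hat T$ and $B_\ell\hat T$ adds errors with $\|E_A\|\le2n^2uR_0$ and $\|E_B\|\le2n^2uR_0\|B_\ell\|$. Since $R_0/\beta_{\ell+1}\le2\cdot50^s\kappa$, we have $\|E_A\|\le\beta_{\ell+1}/9$ for $c$ large. This closes the induction.

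As before, $W_\ell=B_\ell A_\ell^{-1}$ changes by $(E_B-W_\ell E_A)A_{\ell+1}^{-1}$, which has norm $O(n^2\kappa u)\|W_\ell\|$. After $s$ rounds, $\|W_s-W\|=O(n^2\kappa u)\|W\|$, and $A_s$ has singular values in $[50^{-s},1]$. Theorem~\ref{thm:eagle}, applied with this constant condition number, computes $W_sC$ in depth $O(\log n\log b)$ with error $O(n^2u\log b)\|W\|\|C\|$. This proves \eqref{eq:error}. The calls to \textsc{Invert} within a round run in parallel, and $\log K=O(\log\kappa)$, which gives the stated depth and size.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
On $\kappa$-prompts, $\|W\|\|C\|\le\kappa$. So the right side of \eqref{eq:error} is at most $1$ when $c_0$ is large. The shallower of the circuits in Theorems~\ref{thm:eagle} and~\ref{thm:fast} gives the upper bound.

For the lower bound, note that $L_*\ge1$ and $\Gamma\le\sqrt n$, so we may assume $L_*\le n/2-1$. Then one of the two terms in Theorem~\ref{thm:lower} is at least $\frac12\log\kappa$. The first case gives $L_*=\Omega(\sqrt{n\log\kappa/b})$, and the second gives $L_*=\Omega(\log\kappa/\Lambda)$.
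\end{proof}

\end{document}
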